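# Pairwise Supervision Matches Any Pointwise Learner at a Provably Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise label tells whether two patterns share a class. Bao et al. (2022) showed that such labels determine a binary decision boundary, with an excess risk bound that is the square root of the usual one. We determine what replacing class labels with pairs costs in general. Suppose that a learner given $n$ class labels has error $(1-a)/2$, and that $n\le m\le n^2$. For $a$ between $\sqrt{n/m}$ and order $1/\log m$, we construct problems on which every learner given $m$ pairs has error larger by $\tilde\Omega(n/(ma))$. We also convert an arbitrary learner into a pairwise learner that loses only $\tilde O(n/(ma))$, on all distributions at once. Consequently, a pointwise rate $n^{-\alpha}$ with $\alpha\le1/2$ always yields the pairwise rate $m^{-\alpha/(1+2\alpha)}$ up to logarithms, and this exponent cannot be improved.

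## 1 Introduction

In similarity learning, an annotator reports whether two patterns belong to the same class without naming either class. For two classes, Bao et al. (2022) proved an exact identity between the pairwise error of a classifier and its error up to label permutation. From it they derived an excess risk bound for their method, CIPS. The identity contains a square root, which turns a uniform deviation of order $m^{-1/2}$ into an excess risk of order $m^{-1/4}$. They interpret this as the cost of the reduction, and observe that it is offset if $n$ labels are counted as $n^2$ pairs. They give no lower bound.

We ask how many pairs are needed to replace $n$ labels, whatever the problem and whatever the learner. A learner need not minimize an empirical risk. For example, it may read labels in one region in order to classify another, and pairs may hide those labels.

The answer is that *at accuracy $\varepsilon$, one label is worth $\varepsilon^{-2}$ pairs in the worst case*, up to logarithms, once $n\ge\varepsilon^{-2}$. We prove a lower bound that depends on the accuracy of the pointwise learner (Section 3.1), and a conversion that attains it (Section 3.2). It follows that the square root is the correct cost at the parametric rate and can be beaten at every slower polynomial rate. A small Bayes error does not remove the cost (Section 3.3). Section 4 analyzes the conversion.

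**Remark 1 (Scope).** The results concern sample size. The conversion is not computationally efficient, and we have not optimized its logarithmic factors.

**Related work.** Three lines of research are relevant.

*(A) Classification from pairs.* Breuel (2007) studied the recovery of class posteriors from similarity probabilities, and Zhang and Yan (2007) proved consistency of a pairwise estimator. Unbiased risk estimators (Bao et al., 2018; Shimada et al., 2021) deteriorate as the classes become balanced. Nguyen et al. (2023) give multi-class guarantees under geometric assumptions. Like Bao et al. (2022), the works with finite-sample bounds analyze particular estimators over classes of bounded complexity.

*(B) General reductions.* Hopkins et al. (2024) run a learner on all labelings of an unlabeled sample and validate the outputs. Validating these $2^n$ outputs on pairs loses $O(\sqrt{n/m})$ in pairwise error, hence $O((n/m)^{1/4})$ in clustering error. This is the best guarantee for arbitrary learners that we know how to extract from published work.

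*(C) Comparison of observation channels.* Kougang-Yombi and Hązła (2024) compare flipped and erased labels in mutual information, with additive slack. Lemma 2 makes a comparison in accuracy, with a slack that shrinks when labels are hard to predict. Its proof adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Lemma 1 was motivated by the relation between rank-one matrix and vector observations (Krzakala et al., 2016). It controls selection bias by mutual information, following Russo and Zou (2016) and Bassily et al. (2018).

## 2 Problem setup

Let $p$ be a distribution on $\mathcal X\times\{\pm1\}$, with $\mu(x)=\mathbb E[Y\mid X=x]$ and Bayes error $R^*$. The letters $c,C$ denote positive absolute constants, logarithms are natural, and a tilde hides powers of $\log m$.

**Binary classification.** The *advantage* of $h:\mathcal X\to[-1,1]$ is $\mathrm{adv}(h)=\mathbb E[Yh(X)]$. A classifier has error $R_{\rm point}(h)=(1-\mathrm{adv}(h))/2$. A *pointwise learner* $A$ maps $n$ independent examples to a classifier. We put
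$$a_A(p)=1-2\,\mathbb E R_{\rm point}(A).$$

**Similarity learning.** A *pairwise learner* $B$ receives $m$ independent triples $(X,X',T)$, where $T=YY'$ and $(X,Y),(X',Y')$ are independent draws from $p$. Pairs cannot distinguish $h$ from $-h$, so $B$ is judged by the clustering error $R_{\rm clus}(h)=\min\{R_{\rm point}(h),R_{\rm point}(-h)\}$. For the pairwise error $R_{\rm pair}(h)=\Pr(h(X)h(X')\ne T)$, Theorem 1 of Bao et al. (2022) amounts to
$$R_{\rm clus}(h)=\frac{1-|\mathrm{adv}(h)|}{2},\qquad R_{\rm pair}(h)=\frac{1-\mathrm{adv}(h)^2}{2}.$$

Learners are measurable and may be randomized. We study
$$\mathrm{Gap}_p(B,A)=\mathbb E R_{\rm clus}(B)-\mathbb E R_{\rm point}(A).$$
It never exceeds $a_A(p)/2$.

## 3 The cost of replacing labels with pairs

Proofs are given in Appendix A.

### 3.1 A lower bound

**Theorem 1.** *Let $2\le n\le m\le n^2$ and $\sqrt{n/m}\le a\le c/\log m$. There are a finite family $\mathcal P$ with a common marginal on a finite $\mathcal X$, and a pointwise learner $A$ with $a\le a_A(p)\le 3a$ on $\mathcal P$, such that every pairwise learner $B$ satisfies*
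$$\max_{p\in\mathcal P}\mathrm{Gap}_p(B,A)\ \ge\ \frac{c}{\log^2m}\cdot\frac{n}{ma}.$$

In the construction, many small decisions each have a prior that leans slightly one way. A single class label on a rare pattern can reverse a decision. Pairs provide many weaker hints, whose sum almost never does.

### 3.2 The lower bound is attained for every learner

**Theorem 2.** *For every pointwise learner $A$ and every $m\ge2$, there is a pairwise learner $B$ such that, for every $p$ with $a=a_A(p)>0$,*
$$\mathrm{Gap}_p(B,A)\ \le\ C\log^{14}m\cdot\frac{n+\sqrt m}{ma}.$$

The learner $B$ does not know $a$, the class prior or the marginal, and it uses no data besides the pairs.

Combine Theorem 2 with $\mathrm{Gap}_p\le a/2$, and take $a=\sqrt{n/m}$ in Theorem 1. For $Cn\log^2m\le m\le n^2$ this gives
$$\sup_{\mathcal X,A}\ \inf_B\ \sup_p\ \mathrm{Gap}_p(B,A)=\tilde\Theta\big(\sqrt{n/m}\big).$$
In particular, $n^2$ pairs match $n$ labels to within $\tilde O(n^{-1/2})$ for every learner, although no example is used in two pairs.

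### 3.3 Consequences for rates of convergence

A family $\mathcal P$ *has pointwise rate $n^{-\alpha}$* if some learners $A_n$ satisfy $\sup_{p\in\mathcal P}[\mathbb ER_{\rm point}(A_n)-R^*]=O(n^{-\alpha})$. Define
$$\mathcal E_m(\mathcal P)=\inf_B\sup_{p\in\mathcal P}\,[\mathbb ER_{\rm clus}(B)-R^*].$$

**Theorem 3.** *Let $0<\alpha\le1/2$, and consider the families with pointwise rate $n^{-\alpha}$.*

*(a) All of them satisfy $\mathcal E_m=\tilde O(m^{-\alpha/(1+2\alpha)})$, and one of them satisfies $\mathcal E_m=\Omega(m^{-\alpha/(1+2\alpha)})$.*

*(b) Those with $R^*\le3/8$ throughout satisfy $\mathcal E_m=\tilde O(m^{-\alpha/(1+\alpha)})$, and one of these satisfies $\mathcal E_m=\Omega(m^{-3\alpha/(3+2\alpha)})$.*

When $R^*\le3/8$, the excess pairwise and clustering errors are within constant factors of each other. One might therefore expect pairs to be as good as labels. Part (b) shows otherwise: the rate can be $n^{-1/2}$ with labels and no better than $m^{-3/8}$ with pairs.

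### 3.4 Comparison with existing guarantees

| Method | Applies to | Worst-case gap | Pairwise rate |
|---|---|---|---|
| CIPS with the hinge loss (Bao et al., 2022) | product classes with Rademacher complexity $m^{-\alpha}$ and no approximation error | not applicable | $m^{-\alpha/2}$ |
| Enumeration, after Hopkins et al. (2024) | any learner | $(n/m)^{1/4}$ | $m^{-\alpha/(1+4\alpha)}$ |
| **Theorems 1–3** | any learner | $(n/m)^{1/2}$, tight | $m^{-\alpha/(1+2\alpha)}$, tight |

*Table 1: Guarantees up to logarithms. The gap column assumes $m\le n^2$, and the last two rates assume pointwise rate $n^{-\alpha}$.*

## 4 Analysis of the conversion

If a predictor $g$ is correlated with the labels, then $Tg(X)$ is a noisy label for $X'$. We call such a $g$ an anchor. The main difficulty is to find one. Searching the $2^n$ outputs of $A$ takes $n/a^4$ pairs, and we may have only about $n/a^2$.

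We work on a finite pool of $N$ patterns with labeling $y\in\{\pm1\}^N$, and write $\langle f,g\rangle=N^{-1}\sum_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$. Throughout this section, $m$ exceeds a large absolute constant and
$$L=\log m,\qquad 3m\le N\le7m,\qquad \sqrt m\le n\le m/L^{14}.$$

A *scale* is a pair $(u,w)$ of powers of two with $L^8n/m\le u\le w\le1$. There are at most $L^2$ scales, and each has $mu^2\ge L^{16}$. A *list* $\mathcal G_{u,w}$ is a set of vectors $g\in\{-1,0,1\}^N$ with $w/2<\|g\|^2\le w$. Such a vector is an *anchor* for $y$ at this scale if $\langle g,y\rangle^2\ge uw$.

A *$t$-query rule* $Q$ reads $y$ on a uniformly random $t$-subset $I\subseteq[N]$ and returns a vector in $[-1,1]^N$. Its *score* is
$$\mathrm{sc}_Q(y)=\mathbb E_I\big[2\langle Q,y\rangle-\|Q\|^2\big]\le1 .$$
The first lemma shows that predictable labelings have anchors in lists short enough to be searched with $m$ pairs.

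**Lemma 1.** *Let $L^{12}n/m\le b_0\le1$, and let $Q$ be a $t$-query rule with $1\le t\le mb_0/L^9$. There are lists with $|\mathcal G_{u,w}|\le2Ne^{mu^2/(2L)}$ such that every $y$ with $\mathrm{sc}_Q(y)\ge b_0$ has an anchor in some $\mathcal G_{u,w}$ with $u\ge b_0/L^4$.*

Let $a(y)$ be the advantage of $A$ when it is trained on $n$ distinct random positions of the pool and tested on another random position.

A *decoder* $D$ at scale $(u,w)$ receives $r$ distinct random positions. It also receives their labels, multiplied by independent signs of mean
$$\beta=\tfrac18\sqrt{u/w}.$$
It returns a vector in $[-1,1]^N$. Let $a_D(y)$ be its advantage at another random position.

**Lemma 2.** *At each scale there are a decoder $D$ with $r\le mw/4$ and a $t$-query rule $Q$ with $1\le t\le mu/L^5$ such that, for all $y$,*
$$a(y)-a_D(y)\le\frac{nL^8}{m\sqrt u}\Big(300+64\,\frac{\mathrm{sc}_Q(y)}{u}\Big).$$

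Thus the decoder can be poor only on labelings where $Q$ scores well. On those, Lemma 1 supplies a stronger anchor. Taking the strongest available anchor gives the following.

**Lemma 3.** *There are lists with $|\mathcal G_{u,w}|\le e^{mu^2/L}$ and decoders $D_{u,w}$ with $r\le mw/4$ that have the following property. If $a(y)\ge2L^6\sqrt{n/m}$, then at some scale with $u\ge a(y)^2/(4L^4)$ the list contains an anchor for $y$ and*
$$a_{D_{u,w}}(y)\ge a(y)-\frac{CL^{14}n}{m\,a(y)}.$$

To search the lists, draw $3m$ distinct positions $i_k,i'_k,j_k$ ($k\le m$) uniformly. *Accept* a scale if some $g\in\mathcal G_{u,w}$ satisfies
$$\frac1m\sum_kg_{i_k}g_{i'_k}\,y_{i_k}y_{i'_k}\ge\frac34uw,\tag{1}$$
and let $\hat g$ be the first such vector. This test uses only pairwise labels.

**Lemma 4.** *Fix $y$ and lists with $|\mathcal G_{u,w}|\le e^{mu^2/L}$. With probability at least $1-1/m$, every scale whose list contains an anchor is accepted, and at every accepted scale the numbers $\xi_k=\hat g_{j_k}y_{j_k}$ satisfy*
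$$\frac{mw}4\le\sum_k\xi_k^2\le2mw,\qquad\Big|\sum_k\xi_k\Big|\ge\frac m2\sqrt{uw}.$$

**Discussion.** Two obstacles remain. The noise produced by an anchor has an unknown rate and is not independent. The pool must also contain the test pattern, so the global sign could vary from one test pattern to another. Appendix A.6 handles the first by reversing labels one at a time, and the second with an anchor from a separate pool.

## 5 Conclusion

Up to logarithms, replacing $n$ labels with $m$ pairs costs $n/(ma)$ at advantage $a$ throughout the range of Theorem 1, and $\sqrt{n/m}$ in the worst case. This determines how far the square root of Bao et al. (2022) can be improved in general. Our bounds leave open the exact gap for $m>n^2$, and the exact exponent in Theorem 3(b).

## A Proofs of theorems and lemmas

We use two standard inequalities.

- **Hoeffding (1963).** The mean of $k$ values in $[-1,1]$, sampled with or without replacement, deviates from its expectation by $\zeta$ or more with probability at most $2e^{-k\zeta^2/2}$. The same holds, with $k=\lfloor N/q\rfloor$, for a U-statistic of order $q$ on $N$ i.i.d. points whose kernel lies in $[-1,1]$.
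- **Bernstein.** A sum of independent centered variables bounded by $M$, with total variance $\sigma^2$, exceeds $\zeta$ with probability at most $\exp(-\zeta^2/(2\sigma^2+2M\zeta/3))$.

### A.1 Proof of Theorem 1

Put $\tau=1/(6000\log m)$, and take $c$ small enough that $a\le\tau/4$. Let
$$w=a^2/\tau^2\le1/16,\qquad d=\lceil ma^4/\tau^3\rceil.$$
Since $ma^4\ge n^2/m\ge1$, we have $d\le2ma^4/\tau^3$. For $\theta\in\{\pm1\}^d$, define $p_\theta$ as follows.

| Pattern | Mass | $\mu$ |
|---|---|---|
| $\star$ | $1/2$ | $4a$ |
| $x_j$, $j\le d$ | $(1/2-w)/d$ | $a\theta_j$ |
| $z_j$, $j\le d$ | $w/d$ | $\tau\theta_j$ |

If $h(\star)=1$, then $|\mathrm{adv}(h)-2a|\le a/2+w\tau\le a$. We normalize the output of $B$ so that $h(\star)=1$. Its clustering and pointwise errors then coincide.

Draw the $\theta_j$ independently with mean $\tau/2$. The *gain* of a learner is its expected advantage minus that of the constant classifier $+1$.

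*The pointwise learner.* Let $A$ predict $-1$ at $x_j$ if $z_j$ occurs exactly once in the sample and has label $-1$. Let it predict $+1$ everywhere else. Then $a\le a_A(p_\theta)\le3a$.

Since $n\tau/(2ma^2)\le nw/d\le\tau$, the probability $q$ that $z_j$ occurs exactly once is at least $n\tau/(4ma^2)$. Also $\mathbb E[\theta_j(1-\tau\theta_j)/2]=-\tau/4$. The gain of $A$ is therefore
$$\Big(\frac12-w\Big)\frac{aq\tau}2\ \ge\ \frac{\tau^2n}{32ma}.\tag{2}$$

*Pairwise learners.* Fix $j$ and condition on the other coordinates of $\theta$. Let $P_\pm$ be the law of the sample when $\theta_j=\pm1$, and put $\Lambda=\log(dP_-/dP_+)$. The prior probabilities satisfy $\log(\pi_+/\pi_-)\ge\tau$. Hence every possibly randomized event $E$ based on the sample satisfies
$$-\mathbb E[\theta_j\mathbf 1_E]=\pi_-P_-(E)-\pi_+P_+(E)\le P_-(\Lambda>\tau).\tag{3}$$

The label of a pair depends on $\theta_j$ only when exactly one of its patterns lies in $\{x_j,z_j\}$. Its mean is then $\theta_j\sigma$, where $|\sigma|=|\mu(X)\mu(X')|\le\tau^2$. Put $\sigma=0$ for all other pairs. Then
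$$m\,\mathbb E\sigma^2\le m\cdot2\cdot\frac{2a^2}d\cdot10a^2\le40\tau^3.$$

Each summand of $\Lambda$ has absolute value at most $3|\sigma|$, and conditional mean at most $3\sigma^2$ under $P_-$. So $\Lambda$ has mean at most $120\tau^3\le\tau/2$ and variance at most $360\tau^3$. Its centered summands are bounded by $6\tau^2$. Bernstein's inequality gives
$$P_-(\Lambda>\tau)\le e^{-1/(2888\tau)}\le m^{-2}.$$

Apply (3) to the events $\{h(x_j)=-1\}$ and $\{h(z_j)=-1\}$. The gain of $B$ is at most $2(a/2+w\tau)m^{-2}\le2am^{-2}$. The right side of (2) is at least $an/(2m)$, which is at least twice this. The average gap is therefore at least $\tau^2n/(128ma)$. ∎

### A.2 Proof of Lemma 1

For a random labeling $y$ and an independent uniform $k$-subset $I$, write
$$\nu_I=\mathbb E[y\mid I,y_I],\qquad b(k)=\mathbb E\|\nu_I\|^2.$$
Then $b(k)$ is the largest expected score of a $k$-query rule, and it is nondecreasing in $k$. Put $b(k)=1$ for $k\ge N$.

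Let $\pi_u=e^{-mu^2/(2L)}$. It suffices to prove the following.

**Claim.** *If $y$ is uniform on a nonempty set of labelings with $\mathrm{sc}_Q\ge b_0$, then at some scale with $u\ge b_0/L^4$, a single vector is an anchor for $y$ with probability at least $\pi_u$.*

Indeed, add that vector to its list, remove the labelings it covers, and repeat. There are at most $2^N$ labelings, so $\mathcal G_{u,w}$ receives at most $1+N/\pi_u$ vectors.

*Step 1: a sample size at which two predictions are correlated.* We have $b(t)\ge b_0$. Let $k=2^jt$, where $j\ge0$ is minimal subject to $b(2k)<(2-1/L)b(k)$. Put $b=b(k)$. Since $1\ge b\ge(2-1/L)^jb_0$, we have $j\le3L$. Hence $b\ge2^jb_0/5$, and so
$$b\ge b_0,\qquad k\le5mb/L^9.\tag{4}$$

Let $I,I'$ be independent $k$-subsets, and put $e=\mathbb E\langle\nu_I,\nu_{I'}\rangle$. By Cauchy–Schwarz,
$$2b=\mathbb E\langle\nu_I+\nu_{I'},\nu_{I\cup I'}\rangle\le\sqrt{(2b+2e)\,b(2k)}.$$
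The choice of $k$ now gives $e\ge b/(2L)$.

*Step 2: a predictor that carries little information.* Given $(I,y_I)$, draw a conditionally independent copy $y'$ of $y$. Let $f$ be the vector $\nu_{I'}$ computed from $y'$ in place of $y$. Then
$$\mathbb E\|f\|^2=b,\qquad\mathbb E\langle f,y\rangle=\mathbb E\langle f,\nu_I\rangle=e.$$

By data processing, the mutual information $\mathsf I(y;f)$ is at most the expected Kullback–Leibler divergence of $y'_{I'}$, given $(I,y_I,I')$, from uniform signs. Reveal the coordinates of $I'$ in random order and apply the chain rule. A sign with mean $z$ has divergence at most $z^2$ from a fair sign. At each step the expected value of $z^2$ is at most $b(2k)$: at most $2k$ labels are known, and the positions excluded from the draw have $z^2=1$. Therefore
$$\mathsf I(y;f)\le k\,b(2k)\le2kb.\tag{5}$$

*Step 3: extracting an anchor.* Take the first $\lceil2L\rceil\le3L$ binary digits of each $|f_i|$, and give them the sign of $f_i$. This produces vectors $g^{(l)}\in\{-1,0,1\}^N$ with
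$$\Big\|f-\sum_l2^{-l}g^{(l)}\Big\|_\infty\le\frac1m,\qquad\sum_l4^{-l}\|g^{(l)}\|^2\le\|f\|^2.$$
Let $Z=\max_l\langle g^{(l)},y\rangle^2/\|g^{(l)}\|^2$, with $0/0=0$. Then $\langle f,y\rangle\le\sqrt{3LZ}\,\|f\|+1/m$. Take expectations and use Cauchy–Schwarz and $e-1/m\ge b/(4L)$. We obtain
$$\mathbb EZ\ge b/(48L^3).\tag{6}$$

Suppose the claim fails, and let $u\ge b/L^4$ be a power of two. If $Z\ge2u$, then some $g^{(l)}$ is an anchor at the scale $(u,w)$, where $w$ is determined by its norm. If $f$ were independent of $y$, this would have probability at most $3L\pi_u\le e^{-mu^2/(4L)}$.

For any event $E$ and laws $P,P'$, data processing gives $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$. Together with (5), this yields
$$\Pr(Z\ge2u)\le\frac{4L(2kb+1)}{mu^2}.$$
Sum over dyadic ranges of $Z$, and use (4) and $mb^2\ge L^{24}$:
$$\mathbb EZ\le\frac{4b}{L^4}+\sum_{u\ge b/L^4}4u\Pr(Z\ge2u)\le\frac{4b}{L^4}+\frac{32L^5(2kb+1)}{mb}\le\frac{Cb}{L^4}.$$
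This contradicts (6) for large $m$. ∎

### A.3 Proof of Lemma 2

Set
$$\rho=\frac{nL^7}{mu}\le\frac1L,\qquad\epsilon=288\rho\sqrt u,\qquad\lambda=\frac{64\rho}{\sqrt u},\qquad J=\frac1{\rho\beta^2},$$
$$K=\lceil2JL\rceil,\qquad r=2nK,\qquad t=n+\lceil2r\beta^2\rceil.$$
Then $4mu/L^6\le r\beta^2\le5mu/L^6$, which gives the stated bounds on $r$ and $t$. Also $\rho,\epsilon\ge m^{-1/2}$.

We first treat a random $y$ with an arbitrary prior. Order the positions uniformly at random and reveal the order. Let $\nu(j,k)$ be the posterior mean of a label, given $j$ clean and $k$ noisy labels at distinct other positions. Its law does not depend on which places in the order are used.

Define two even convex functions on $[-1,1]$ by
$$V(z)=|z|-\epsilon\log(1+|z|/\epsilon),$$
$$W''(z)=\frac1{(1-z^2)(1-z^2+\rho)},\qquad W(0)=W'(0)=0.$$
We have $V'(z)=z/(|z|+\epsilon)$, $V''(z)=\epsilon/(|z|+\epsilon)^2$ and $|z|-\epsilon L\le V(z)\le|z|$. Since $W''$ increases with $|z|$,
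$$0\le W(z)\le z^2W(1)\le z^2\int_0^1\frac{dx}{1-x+\rho}\le Lz^2.$$
Put $\Phi(j,k)=\mathbb EV(\nu(j,k))$ and $\Psi(j,k)=\mathbb EW(\nu(j,k))$. By Jensen's inequality, both are nondecreasing in each argument.

*Step 1: one clean label against one noisy label.* We show that
$$\Phi(j+1,k)-\Phi(j,k)\le J\big[\Phi(j,k+1)-\Phi(j,k)\big]+J\lambda\big[\Psi(j,k+1)-\Psi(j,k)\big].\tag{7}$$

Condition on the $j+k$ observations. Let two fresh labels $Y_0,Y_1$ have means $\nu_0,\nu_1$ and covariance $\kappa$. Put $v=1-\nu_1^2$ and $s=|\nu_0|+\epsilon$. Define three expected increases:

- $G_1$ is that of $V(\nu_0)$ on observing $Y_1$.
- $G_\beta$ is that of $V(\nu_0)$ on observing a noisy copy of $Y_1$.
- $H$ is that of $W(\nu_1)$ on observing a noisy copy of $Y_0$.

The two fresh positions are exchangeable, so it suffices to prove $G_1\le JG_\beta+J\lambda H$. We may assume $\kappa\ne0$, and hence $v>0$.

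Suppose $Y_1$ is multiplied by an independent sign of mean $\gamma$, and the result is $o\in\{\pm1\}$. This has probability $(1+\gamma o\nu_1)/2$, and it moves $\nu_0$ by
$$\Delta=\frac{\gamma o\kappa}{1+\gamma o\nu_1}.\tag{8}$$
For $\gamma=1$ we get $\mathbb E|\Delta|=|\kappa|$ and $\mathbb E\Delta^2=\kappa^2/v$. The function $V$ is 1-Lipschitz and satisfies $|V'(z)-V'(\nu_0)|\le2|z-\nu_0|/s$. Therefore
$$G_1\le\min\{|\kappa|,\ \kappa^2/(vs)\}.$$

For $\gamma=\beta\le1/8$, the move has each sign with probability at least $1/4$, and its length is at least $\delta=\beta|\kappa|/2$. The same holds with the two labels interchanged. Each expected increase is the mean of a nonnegative first-order Taylor remainder, so we may keep just one direction. Moving $\nu_1$ away from zero gives
$$H\ge\frac{\delta^2W''(\nu_1)}8,\qquad\text{so}\qquad J\lambda H\ge\frac{2\kappa^2}{\sqrt u\,v(v+\rho)}.\tag{9}$$
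For $G_\beta$, move $\nu_0$ toward zero (in either direction if $\nu_0=0$). There are two cases.

- Suppose $\delta>2s$. The move crosses an interval of length $\epsilon$ just beyond zero, on which $\int V''=1/2$. It ends at least $\delta/2$ past that interval. Thus $G_\beta\ge\delta/16$, and $JG_\beta\ge|\kappa|/(32\rho\beta)\ge G_1$.
- Suppose $\delta\le2s$. Along a move of length $\delta$ we have $V''\ge\epsilon/(9s^2)$. Thus $G_\beta\ge\epsilon\beta^2\kappa^2/(288s^2)$, that is, $JG_\beta\ge\sqrt u\,\kappa^2/s^2$. If $s\le\sqrt u\,v$, this is at least $G_1$. Otherwise, since also $s\ge\epsilon\ge\sqrt u\,\rho$, we have $s\ge\sqrt u\,(v+\rho)/2$. Then (9) gives $J\lambda H\ge G_1$.

This proves (7).

*Step 2: removing all clean labels.* Fix $j,k$, and put $d_i=\Phi(j+1,k)-\Phi(j,k+i)$. Monotonicity and (7) give
$$d_{i+1}\le(1-1/J)\,d_i+\lambda\big[\Psi(j,k+i+1)-\Psi(j,k+i)\big].$$
Since $d_0\le1$ and $(1-1/J)^K\le m^{-2}$,
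$$\Phi(j+1,k)\le\Phi(j,k+K)+m^{-2}+\lambda\big[\Psi(j,k+K)-\Psi(j,k)\big].$$
For $q\in\{0,\dots,n-1\}$, apply this $n$ times, starting from $\Phi(n,0)\le\Phi(n,qK)$:
$$\Phi(n,0)\le\Phi(0,r)+\frac1m+\lambda\sum_{j=0}^{n-1}\big[\Psi(j,(q+n-j)K)-\Psi(j,(q+n-j-1)K)\big].$$
For each $j$, the sum of the brackets over $q$ telescopes to at most $\Psi(n,r)$. Averaging over $q$ therefore gives
$$\mathbb E|\nu(n,0)|\le\mathbb E|\nu(0,r)|+\epsilon L+\frac1m+\lambda L\,\mathbb E\nu(n,r)^2.\tag{10}$$

*Step 3: bounding the last term by a query rule.* Condition on any other observations. By (8), a noisy copy of $Y_1$ raises the expected square of $\nu_0$ by $\beta^2\kappa^2/(1-\beta^2\nu_1^2)$. Revealing $Y_1$ with probability $\beta^2$ raises it by $\beta^2\kappa^2/v$, which is no smaller. Both increases vanish if $v=0$.

Replace the noisy labels in this way, one at a time. With $b(\cdot)$ as in A.2, we have $\mathbb E\nu(j,0)^2\le b(j)$. The Chernoff bound then gives
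$$\mathbb E\nu(n,r)^2\le\mathbb E\,b\big(n+\mathrm{Bin}(r,\beta^2)\big)\le b(t)+e^{-r\beta^2/3}.$$
The exponential contributes at most $1/m$ to (10).

*Step 4: removing the prior.* We have $\mathbb Ea(y)\le\mathbb E|\nu(n,0)|$. Take $D$ to be the sign of the posterior mean and $Q=\nu_I$. For every prior, this choice satisfies
$$\mathbb E\big[a_D(y)+\lambda L\,\mathrm{sc}_Q(y)-a(y)\big]\ge-\epsilon L-2/m.$$
The left side is linear in the prior. It is continuous and concave in $(D,Q)$, which ranges over a finite-dimensional cube. By the minimax theorem (Sion, 1958), one pair $(D,Q)$ satisfies the inequality for all priors, including point masses. Substituting $\epsilon$ and $\lambda$ proves the lemma. ∎

### A.4 Proof of Lemma 3

For each power of two $\gamma\in[L^6\sqrt{n/m},1]$, define an $n$-query rule as follows. On $I$ it returns $\gamma y_i$. Elsewhere it returns $\gamma$ times the mean prediction of $A$, averaged over the orderings of $I$. Its score is at least $2\gamma a(y)-\gamma^2$. Apply Lemma 1 to this rule with $b_0=\gamma^2$.

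Next, take $D_{u,w}$ and $Q_{u,w}$ from Lemma 2. Whenever $2L^4u\le1$, apply Lemma 1 to $Q_{u,w}$ with $b_0=2L^4u$. Merge the lists from these at most $2L^2$ applications. The merged lists have size at most $4L^2Ne^{mu^2/(2L)}\le e^{mu^2/L}$.

Given $y$, choose $\gamma\in(a(y)/2,a(y)]$. The corresponding rule has score at least $\gamma^2$, so $y$ has an anchor in a list with $u\ge a(y)^2/(4L^4)$.

Among the scales whose lists contain an anchor for $y$, take one with the largest $u$. Then $\mathrm{sc}_{Q_{u,w}}(y)<2L^4u$, since otherwise Lemma 1 would give an anchor at a scale with first coordinate at least $2u$. Lemma 2 now yields
$$a(y)-a_{D_{u,w}}(y)\le\frac{CL^{12}n}{m\sqrt u}\le\frac{2CL^{14}n}{m\,a(y)}.\qquad∎$$

### A.5 Proof of Lemma 4

Fix $g\in\mathcal G_{u,w}$, and first suppose that the positions are drawn independently. Consider three statements:

- The left side of (1) is within $uw/4$ of $\langle g,y\rangle^2$.
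- The mean of $g_{j_k}y_{j_k}$ is within $\sqrt{uw}/5$ of $\langle g,y\rangle$.
- The mean of $g_{j_k}^2$ is within $w/4$ of $\|g\|^2$.

The summands have variances at most $w^2$, $w$ and $w$, respectively. Since $u\le w$, Bernstein's inequality shows that all three statements hold except with probability $6e^{-cmu^2}$.

A random ordering of the values $g_iy_i$ has the law of $N$ independent draws from them, conditioned on reproducing the original counts of $-1,0,1$. These counts are the most likely of at most $(N+1)^2$ possibilities (Cover and Thomas, 2006, proof of Theorem 11.1.4). Sampling without replacement therefore multiplies the failure probability by at most $(N+1)^2$.

Since $mu^2\ge L^{16}$, a union bound makes the three statements hold for all vectors in all lists, with probability at least $1-1/m$. On this event every anchor passes (1), and every vector that passes (1) has $\langle g,y\rangle^2\ge uw/2$. The conclusions follow because $1/\sqrt2-1/5>1/2$. ∎

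### A.6 Proof of Theorem 2

After changing $C$, we may assume that $m$ is large and that we have five batches $\mathfrak D_1,\dots,\mathfrak D_5$ of $m$ pairs each. By letting $A$ ignore extra examples, we may assume $n\ge\sqrt m$. Since $\mathrm{Gap}_p\le a/2$, we need only consider $a\ge L^7\sqrt{n/m}$. In particular, $n\le m/L^{14}$.

Round the mean predictions of $A$ to multiples of $1/m$. This changes its advantage by at most $1/m$. On a pool, $A$ is now described by one of finitely many tables, and we fix the objects of Lemma 3 for each table. The construction below is therefore measurable.

**The learner.** Each pool is listed in a uniformly random order. For a vector $g$ and a member $X$ of a pool, $g(X)$ denotes the entry at the position of $X$.

1. The first pool consists of all patterns of $\mathfrak D_1$ and the left patterns of $\mathfrak D_2$. Run test (1) on $\mathfrak D_1$, and take an accepted scale with the largest $u$. For the $k$th pair of $\mathfrak D_2$, put $\tilde Y_k=T_k\hat g(X_k)=\xi_kY'_k$.

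2. Given a test pattern $x$, form a second pool. It consists of all patterns of $\mathfrak D_3$ and $\mathfrak D_4$, the right patterns of $\mathfrak D_2$ and $\mathfrak D_5$, and $x$. Run test (1) on $\mathfrak D_3$.

3. At each scale accepted in step 2, keep the $M$ pairs of $\mathfrak D_4$ with $\hat g(X)\ne0$, and label their right patterns by $T\hat g(X)$. Choose $r$ of these pairs in random order. For each $\ell=0,\dots,M$, reverse the first $\ell$ of the $M$ labels and give the chosen positions, with their labels, to $D_{u,w}$. Let $\mathcal C$ consist of all outputs, their negatives and zero. Then $|\mathcal C|\le m^2$.

4. Let $h(x)=f(x)$, where $f\in\mathcal C$ maximizes the sum $\sum_k\tilde Y_kf(X'_k)$ over the pairs of $\mathfrak D_2$. Break ties by a fixed order on vectors.

Scales with $M<r$ are skipped, and $h=0$ if step 1 accepts no scale. All random bits are drawn before $x$ is given, so $h$ is a function. The learner returns $\mathrm{sign}(h(x)-\Theta)$, where $\Theta$ is uniform on $[-1,1]$.

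Let $\varsigma=\mathrm{sign}\sum_k\xi_k$, with $\xi_k$ from step 1. This sign does not depend on the test example $(X,Y)$. The expected absolute advantage of the output is thus at least $\mathbb E|\mathrm{adv}(h)|\ge\mathbb E[\varsigma Yh(X)]$, and we bound the last quantity.

The two labeled pools are independent. Given a labeled pool, the roles of its members are assigned to positions uniformly at random. In either pool, $a(y)$ is a U-statistic of order $n+1$ with mean at least $a-1/m$. Therefore $a(y)\ge a/2$ except with probability $2e^{-cma^2/n}\le1/m$.

**A good candidate exists.** Let $S$ be the set of positions in the second pool occupied by $\mathfrak D_2$, $\mathfrak D_5$ and $X$. Write $\langle f,y\rangle_S$ for the mean of $f_iy_i$ over $S$.

Fix the second labeled pool, assume $a(y)\ge a/2$, and take the scale given by Lemma 3. On the event of Lemma 4, this scale is accepted and $M\ge mw/4\ge r$. The number $e_0$ of wrong labels in step 3, before any reversal, satisfies
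$$|M-2e_0|\ge\tfrac m2\sqrt{uw}\ge2\beta M.$$
As $\ell$ runs from $0$ to $M$, the number of wrong labels moves from $e_0$ to $M-e_0$ in unit steps. It therefore takes every integer value within $\beta M$ of $M/2$.

For the analysis, draw $E\sim\mathrm{Bin}(M,(1-\beta)/2)$ with fresh randomness. It lies in that range except with probability $2e^{-M\beta^2/2}\le1/m$. When it does, consider the first $\ell$ with exactly $E$ wrong labels.

A sequence with a binomial number of errors, read in random order, has independent errors. Moreover, given the set of positions of the right patterns of $\mathfrak D_4$, their arrangement is uniform and independent of the errors and of $S$. Outside an event of probability $2/m$, the input to the decoder can thus be coupled with a uniform $r$-tuple from that set, carrying independent noise of mean $\beta$. That set and $S$ are uniformly random disjoint sets, so the ideal input gives $\mathbb E\langle f,y\rangle_S=a_{D_{u,w}}(y)$.

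Applying Lemma 3 and averaging over the pool, we obtain
$$\mathbb E\max_{f\in\mathcal C}\langle f,y\rangle_S\ge a-\frac{CL^{14}n}{ma}.\tag{11}$$

**A good candidate is selected.** Condition on the first pool and its roles. Except with probability $2/m$, Lemmas 3 and 4 show that step 1 uses a scale with $u\ge a^2/(16L^4)$, and that
$$\frac{(\sum_k\xi_k^2)^{1/2}}{|\sum_k\xi_k|}\le\frac3{\sqrt{mu}}.$$
Since $\mathcal C=-\mathcal C$, the value $\varsigma h(X)$ is the entry at $X$ of a maximizer over $\mathcal C$ of
$$F(f)=\frac{\sum_k\xi_kY'_kf(X'_k)}{\sum_k\xi_k}.$$

Condition also on the second labeled pool, the roles outside $S$, and the random choices in step 3. This fixes $\mathcal C$ and leaves the roles within $S$ uniform. Let $S'\subset S$ be the positions of $\mathfrak D_5$ and $X$. The positions with $\xi_k=1$, those with $\xi_k=-1$, and $S'$ are each a uniform subset of $S$ of a fixed size.

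By Hoeffding's inequality and a union bound, except with probability $1/m$, both $F(f)$ and $\langle f,y\rangle_{S'}$ are within
$$\zeta=C\sqrt{L/(mu)}\le\frac{CL^3}{a\sqrt m}$$
of $\langle f,y\rangle_S$, for all $f\in\mathcal C$. The selected vector does not depend on where $X$ lies in $S'$, and that position is uniform. Hence
$$\mathbb E[\varsigma Yh(X)]\ge\mathbb E\max_{f\in\mathcal C}\langle f,y\rangle_S-\frac{CL^3}{a\sqrt m}.$$
Together with (11) and $1/\sqrt m\le n/m$, this proves the theorem. ∎

### A.7 Proof of Theorem 3

*Upper bounds.* For (a), Theorem 2 and $\mathrm{Gap}_p\le a/2$ give $\mathcal E_m=\tilde O(n^{-\alpha}+\sqrt{n/m})$ whenever $n\ge\sqrt m$. Take $n=\lceil m^{1/(1+2\alpha)}\rceil$.

For (b), we have $a_{A_n}(p)\ge1/8$ for large $n$, uniformly in $p$. Thus $\mathcal E_m=\tilde O(n^{-\alpha}+n/m)$ whenever $n\ge\sqrt m$. Take $n=\lceil m^{1/(1+\alpha)}\rceil$.

*Lower bounds.* We use Assouad's method. Let $a\le1/8$, $v\le1/4$ and $d\ge1$, and put $w=a^2v$ and $\varepsilon=av^{3/2}$. Use the patterns and masses of A.1, now with
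$$\mu(\star)=4a,\qquad\mu(x_j)=\varepsilon\theta_j,\qquad\mu(z_j)=1-v+v\theta_j.$$

Consider the pointwise learner that predicts $-1$ at $x_j$ if it has seen the label $-1$ at $z_j$, and predicts $+1$ everywhere else. Its excess risk is at most
$$\varepsilon\exp(-na^2v^2/d).\tag{12}$$

Next we bound the squared Hellinger distance between the laws of one pair under the two values of $\theta_j$. For two signs with means in $[-1/2,1/2]$, this distance is at most a constant times the squared difference of the means. For arbitrary signs, it is at most the absolute difference of the means. Three kinds of pairs contribute.

- Pairs containing $x_j$ contribute $O(\varepsilon^2a^2/d)$, since $\mathbb E\max_\theta\mu(X')^2=O(a^2)$.
- Pairs joining $z_j$ to $\star$ or to some $x_i$ with $i\ne j$ contribute $O(wa^2v^2/d)$.
- Pairs joining $z_j$ to some $z_i$ contribute $O(w^2v/d)$.

Each term is $O(a^2\varepsilon^2/d)$. If $m\le cd/(a\varepsilon)^2$, the two laws of the whole sample are therefore within total variation distance $1/2$. Under uniform $\theta$, every estimate of $\theta_j$ then errs with probability at least $1/4$.

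Normalize the output so that $h(\star)=1$. Then $\mathrm{adv}(h)\ge2a-\varepsilon-w>0$, so $R_{\rm clus}(h)=R_{\rm point}(h)$. The patterns $x_j$ have total mass at least $1/4$, so the average excess risk is at least $\varepsilon/16$.

Finally, take the union of these families, on disjoint pattern spaces, over all powers of two $\varepsilon\le1/64$. One observed pattern identifies $\varepsilon$. Choose the parameters as follows.

- For (a), let $v=1/4$, $a=8\varepsilon$ and $d=\lceil\varepsilon^{2-1/\alpha}\rceil$.
- For (b), let $a=1/8$, $v=(8\varepsilon)^{2/3}$ and $d=\lceil\varepsilon^{4/3-1/\alpha}\rceil$. Here $R^*\le1/2-a=3/8$.

In both cases $d/(av)^2\asymp\varepsilon^{-1/\alpha}$, so (12) is $O(n^{-\alpha})$ uniformly in $\varepsilon$. The lower bound $\varepsilon/16$ holds for $m\le c\,\varepsilon^{-2-1/\alpha}$ in case (a), and for $m\le c\,\varepsilon^{-2/3-1/\alpha}$ in case (b). Taking the largest such $\varepsilon$ for each $m$ gives the stated exponents. ∎
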